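# Sharp Approximation Thresholds for Data Normalization by Group Orbit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group orbit optimization (GOO) normalizes $n$ points in $\mathbb R^d$, stored as the rows of a matrix $M$, by minimizing an entrywise norm $\|MG\|_p$ over a matrix group. We determine how well this can be done in polynomial time when $p>2$ and $d$ is part of the input. Over the special linear group, fitting an ellipsoid, rotating at random and rescaling the axes achieves the factor $\sqrt{2\ln 2n}$ for $p=\infty$. For finite $p$ the factor is $\gamma_p$, the $L_p$ norm of a standard Gaussian. We prove that improving either factor by any constant multiple is NP-hard. In particular, the least volume of an enclosing parallelotope can be approximated within $((2+\varepsilon)\ln n)^{d/2}$, and approximating it within $((2-\varepsilon)\ln n)^{d/2}$ is NP-hard. We also find the thresholds over the rotation group. The reduction uses a zero-knowledge verifier to turn one satisfying assignment into a whole orthonormal basis. For minimization with $1\le p<2$ over the special linear group we give an $O(d^{(2-p)/4}\sqrt{\ln d})$-approximation, without a matching lower bound.

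## 1. Introduction

Two measurements of one object often differ by a rotation, a shear or a squeeze. Data normalization removes such differences by choosing a preferred point on each orbit of the distorting group. Zhou, Zhang and Feng [28] proposed to make this choice by optimization. For a point cloud $M\in\mathbb R^{n\times d}$ and a matrix group $\mathfrak G$, their group orbit optimization problem reads

$$\inf_{G\in\mathfrak G}\ \|MG\|_p. \tag{1.1}$$

Their main application takes $p=\infty$ and $\mathfrak G=\mathfrak{SL}(d)$. It fits the cloud into the smallest possible cube by a volume-preserving map. They showed that a sheared cube is sent back to a cube, and they solved two- and three-dimensional instances with a heuristic.

Normalization by an ellipsoid is efficient in every dimension, but it leaves a rotation undetermined. The purpose of (1.1) is to choose that rotation as well. We ask whether an efficient algorithm can guarantee a better choice than a random one.

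For $p>2$ the answer is no, unless NP has efficient algorithms. Theorem 4.1 shows that it is NP-hard to tell apart two kinds of cloud:

- A cloud of the first kind can be rotated so that every point is a vertex of a given cube.
- In a cloud of the second kind, every one-dimensional projection is, in $\ell_p$ norm, nearly as large as a Gaussian sample on the scale of that cube, or larger.

This gives the exact thresholds in Table 4.1. The same construction settles the maximization of $\|MG\|_p$ over rotations for $1\le p<2$.

Hardness of finding one good direction does not imply these results. One good column among $d$ has almost no effect on (1.1), so a satisfiable instance must supply $d$ good columns that are mutually orthogonal. We obtain them from a proof system in which the correct proofs exhaust every accepted local view exactly once.

Section 2 fixes notation and Section 3 collects the tools. Section 4 states the thresholds and proves hardness. Section 5 applies the result to enclosing parallelotopes. Section 6 gives the algorithms, including one for minimization with $p<2$. Section 7 discusses earlier work, and Section 8 concludes.

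## 2. Notation

### 2.1. Matrix and group notation

We write $[k]=\{1,\dots,k\}$. The entrywise $\ell_p$ norm of a matrix or vector is $\|\cdot\|_p$, and $\|x\|$ is the Euclidean norm. The data matrix $M$ is rational and has rank $d\ge2$. The groups $\mathfrak{SL}(d)$ and $\mathfrak{SO}(d)$ are real. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. Sylvester's construction gives one whenever the order is a power of two.

### 2.2. Probability and complexity notation

For a standard Gaussian $g$, let $\gamma_p=(\mathbb E|g|^p)^{1/p}$. We put

$$\Gamma_p=\gamma_p\quad(p<\infty),\qquad \Gamma_\infty=\sqrt{2\ln n}.$$

Finite sets and lists carry the uniform distribution unless stated otherwise.

The exponent $p$ is a fixed rational number or $\infty$. Algorithms output group elements to polynomially many bits. In reductions, $N$ is the length of a 3SAT formula and is assumed large, and $\eta\in(0,1/10]$ is a small constant. Implied constants may depend on $p$ and $\eta$.

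## 3. Preliminaries

### 3.1. Comparison with a Gaussian

**Lemma 3.1 (Random directions).** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$.*

1. *$\mathbb E|a\cdot\theta|^p\le\gamma_p^p\|a\|^pd^{-p/2}$ for $p\ge2$. The reverse inequality holds for $1\le p\le2$.*
2. *If $\theta_1,\dots,\theta_k$ are uniform on the sphere, not necessarily independent, and $\|a_i\|\le\rho$, then $\mathbb E\max_i a_i\cdot\theta_i\le\rho\sqrt{2\ln(k)/d}$.*

*Proof.* The length and direction of a standard Gaussian vector $g$ are independent. Hence $\mathbb E|a\cdot\theta|^p\,\mathbb E\|g\|^p=\gamma_p^p\|a\|^p$, and Jensen's inequality gives (1). Summing the even moments gives $\mathbb Ee^{s\,a\cdot\theta}\le e^{s^2\|a\|^2/(2d)}$. The expectation in (2) is therefore at most $\ln(k)/s+s\rho^2/(2d)$ for every $s>0$. Optimize $s$. ∎

The next lemma combines Haagerup's integral formulas [18] with a convexity argument used in [14].

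**Lemma 3.2 (Moments of symmetric sums).** *Let $1\le p<\infty$ and $p\ne2$. There is $\beta=\beta(p,\eta)>0$ with the following property. Let $Z=\sum_cZ_c$ be a finite sum of independent, symmetric, bounded variables with variances $v_c$. Put $V=\sum_c v_c$ and assume $\sum_c v_c^2\le\beta V^2$. Then*

$$\mathbb E|Z|^p\ge(1-\eta)\gamma_p^pV^{p/2}\quad(p>2),\qquad \mathbb E|Z|^p\le(1+\eta)\gamma_p^pV^{p/2}\quad(p<2).$$

*For $p>2$ it is enough that the $v_c\ge0$ are lower bounds for the variances.*

*Proof.* Normalize $V=1$ and take any sequence of such sums with $\beta\to0$. Then $\max_c v_c\to0$. Since $\mathbb E\cos(sZ_c)\ge1-s^2v_c/2$, the characteristic function $\varphi$ of $Z$ satisfies $\liminf\varphi(s)\ge e^{-s^2/2}$ for each $s$. With positive constants $C_p$,

$$\mathbb E|Z|^p=C_p\int_0^\infty\frac{1-\varphi(s)}{s^{p+1}}\,ds\quad(p<2),\qquad 
\mathbb E|Z|^p=C_p\int_0^\infty\frac{\varphi(s)-1+s^2/2}{s^{p+1}}\,ds\quad(2<p<4).$$

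The first integrand is dominated by $\min(2,s^2/2)s^{-p-1}$, and the second is nonnegative. Fatou's lemma proves both cases.

Let $p\ge4$. The derivative of $y\mapsto|a+\sqrt y|^p+|a-\sqrt y|^p$ is $p(p-1)$ times the average of $|a+r|^{p-2}$ over $|r|\le\sqrt y$. This average is nondecreasing in $y$, so the function is convex. By Jensen's inequality, replacing each $Z_c$ by $\sqrt{v_c}$ times a random sign does not increase $\mathbb E|Z|^p$. The central limit theorem and Fatou's lemma finish this case.

For the last assertion, $\mathbb E|Z-Z_c+sZ_c|^p$ is even and convex in $s$. So shrinking $Z_c$ to variance $v_c$ does not increase the moment. ∎

### 3.2. A small set that finds large deviations

About $e^{t^2/2}$ independent samples are needed to see a Gaussian reach the value $t$. We need an explicit set of about this size that works for all sums at once.

**Lemma 3.3 (Hitting set).** *Let $\Omega$ be a finite set, $m\ge1$ and $t>0$, with*

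$$\ln(2|\Omega|)\le\eta t^2,\qquad m\ln(3/\eta)\le\eta t^2/2 .$$

*In time $e^{O(t^2)}$ one can list a set $H\subseteq\Omega^m$ of size at most $e^{(1/2+6\eta)t^2}$ with the following property. If $Y_1,\dots,Y_m:\Omega\to[0,\infty)$ satisfy*

$$\sum_j\ln\mathbb E\,e^{sY_j}\ge(1-4\eta)s^2/2\qquad(0\le s\le2t), \tag{3.1}$$

*then $\sum_jY_j(\omega_j)\ge(1-7\eta)t$ for some $\omega\in H$.*

*Proof.* *Construction.* Choose a prime $Q$ with $|\Omega|\le Q\le2|\Omega|$ and a surjection $\iota:\mathbb F_Q\to\Omega$. Put

$$T=(1/2+\eta)t^2,\qquad X=(3/\eta)^m|\Omega|e^T.$$

Let $H$ consist of the tuples $(\iota(a+i_jb))_{j\le m}$, where $a\in\mathbb F_Q$, $b\in\mathbb F_Q\setminus\{0\}$, and $i_1,\dots,i_m$ are positive integers with product at most $X$. The number of such index vectors is at most

$$X^{1+\eta}\Big(\sum_{i\ge1}i^{-1-\eta}\Big)^m\le X^{1+\eta}(1+1/\eta)^m.$$

Since $\ln X\le(1/2+5\eta/2)t^2$ and $Q^2\le e^{2\eta t^2}$, the bounds on size and time follow.

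*Choice of levels.* For $y$ in the range of $Y_j$, let $P_j(y)=\Pr[Y_j\ge y]$. Give a vector $(y_j)$ of such values the gain $\sum_jy_j$ and the cost $\sum_j\ln(1/P_j(y_j))$. Define

$$A_j(s)=\max_ye^{sy}P_j(y),\qquad \psi(s)=\sum_j\ln A_j(s)=\max_{(y_j)}\,(s\cdot\text{gain}-\text{cost}).$$

For $s,z>0$ we have $\Pr[e^{sY_j}\ge z]\le A_j(s)/z$. Integrating this bound gives

$$\mathbb Ee^{sY_j/(1+\eta)}\le(1+1/\eta)A_j(s)^{1/(1+\eta)}.$$

By (3.1) and the assumption on $m$,

$$\psi(s)\ge(1-5\eta)s^2/2-\eta t^2\qquad(0\le s\le2t).$$

At $s=0$ the only maximizing vector has cost zero. Increase $s$ and follow a maximizer, changing one coordinate at a time at each breakpoint. The intermediate vectors are maximizers too, because the problem separates over $j$. Each change alters the cost by at most $\ln|\Omega|$. Stop when the cost first exceeds $T$, or else at $s=2t$. In the first case $s>0$ and

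$$s\cdot\text{gain}\ge\psi(s)+T\ge(1-5\eta)s^2/2+t^2/2\ge st\sqrt{1-5\eta}.$$

In the second case $2t\cdot\text{gain}\ge\psi(2t)$. Either way we obtain levels with

$$\sum_jy_j\ge(1-6\eta)t,\qquad\prod_jP_j(y_j)^{-1}\le|\Omega|e^T.$$

*Reaching the levels.* Choose $a$ and $b\neq0$ at random. The sequence $(a+ib)_{1\le i\le Q}$ runs through $\mathbb F_Q$, and any two of its terms form a uniform pair of distinct elements. Let $i_j$ be the first index with $Y_j(\iota(a+i_jb))\ge y_j$.

The target set has density at least $P_j(y_j)/2$ in $\mathbb F_Q$, and the hit indicators have nonpositive covariances. Chebyshev's inequality gives $\Pr[i_j>r]\le2/(rP_j(y_j))$ for every positive integer $r$. Thus $i_j\le3/(\eta P_j(y_j))$ with probability at least $1-\eta$.

For some $(a,b)$, the coordinates that satisfy this bound carry at least a $1-\eta$ fraction of the gain. Reset $i_j=1$ in the other coordinates. The product of the indices is now at most $X$, so the resulting tuple lies in $H$. Its value is at least $(1-\eta)(1-6\eta)t\ge(1-7\eta)t$. ∎

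### 3.3. Quadratic equations

The only hardness result we use is the following.

**Theorem 3.4 (Dinur, Fischer, Kindler, Raz and Safra [10]).** *There are a constant $D$ and a polynomial-time reduction from 3SAT to systems of quadratic equations over a finite field $\mathbb F$, with $(\ln N)^{\omega(1)}\le|\mathbb F|\le N^{O(1)}$. Each equation involves at most $D$ variables. If the formula is satisfiable, the system has a solution. Otherwise no assignment satisfies more than a $2/|\mathbb F|$ fraction of the equations.*

The cited theorem allows $|\mathbb F|\approx2^{\log^{c}N}$ for any fixed $0<c<1$. By adding dummy variables, we assume that each equation $e$ has the form $Q_e(z_{i_1},\dots,z_{i_D})=0$ with distinct indices $i_j=i_j(e)$.

## 4. Hardness of Group Orbit Optimization

### 4.1. The thresholds

**Theorem 4.1 (Hardness of finding a cube).** *Fix $1\le p\le\infty$ with $p\ne2$, and fix $\varepsilon>0$. There is a deterministic polynomial-time reduction from 3SAT that outputs a matrix $M\in\{0,\pm1\}^{n\times d}$ of rank $d\le n^\varepsilon$ and a number $\lambda>0$, with $\lambda^{-2}$ an integer, such that the following hold.*

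1. *If the formula is satisfiable, there is $G\in\mathfrak{SO}(d)$ such that every entry of $MG$ is $\pm\lambda$.*
2. *Otherwise every unit vector $x$ satisfies*
$$n^{-1/p}\|Mx\|_p\ge(1-\varepsilon)\Gamma_p\lambda\quad\text{if }p>2,\qquad n^{-1/p}\|Mx\|_p\le(1+\varepsilon)\Gamma_p\lambda\quad\text{if }p<2.$$

**Table 4.1.** Approximation thresholds of GOO.

| Problem | Group | Exponent | Threshold $\alpha$ |
|---|---|---|---|
| minimize $\Vert MG\Vert_p$ | $\mathfrak{SL}(d)$ | $p=\infty$ | $\sqrt{2\ln 2n}$ |
| minimize $\Vert MG\Vert_p$ | $\mathfrak{SO}(d)$ | $p=\infty$ | $\sqrt{2\ln 2nd}$ |
| minimize $\Vert MG\Vert_p$ | $\mathfrak{SL}(d)$ or $\mathfrak{SO}(d)$ | $2<p<\infty$ | $\gamma_p$ |
| maximize $\Vert MG\Vert_p$ | $\mathfrak{SO}(d)$ | $1\le p<2$ | $1/\gamma_p$ |

**Theorem 4.2 (Approximation thresholds).** *Consider any row of Table 4.1, with $d$ part of the input, and fix a sufficiently small $\varepsilon>0$.*

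1. *It is NP-hard to approximate the optimal value within the factor $(1-\varepsilon)\alpha$.*
2. *The optimal value can be approximated within $(1+\varepsilon)\alpha$ in deterministic polynomial time. A group element achieving this factor can be found in randomized polynomial time.*

*Proof of (1) from Theorem 4.1.* In the satisfiable case some rotation has $\|MG\|_p=(nd)^{1/p}\lambda$.

Suppose the formula is unsatisfiable and $p>2$. The columns $g_j$ of any $G\in\mathfrak{SL}(d)$ satisfy $\prod_j\|g_j\|\ge1$ by Hadamard's inequality. So the vector $(\|g_j\|)_j$ has $\ell_p$ norm at least $d^{1/p}$, and

$$\|MG\|_p\ge(1-\varepsilon)\Gamma_p(nd)^{1/p}\lambda.$$

For $p=\infty$ we also use $\ln 2nd\le(1+2\varepsilon)\ln n$. For $p<2$, apply the upper bound in Theorem 4.1 to each column of a rotation. Rescaling $\varepsilon$ gives the claim. ∎

The rest of this section proves Theorem 4.1. Part (2) of Theorem 4.2 is proved in Section 6.1.

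### 4.2. A verifier whose proofs exhaust all views

A *verifier with $q$ tables* consists of a finite set $R$ of questions, an alphabet $\Sigma$, and the following data for each $r\in R$: one position in each table, and a set $A_r\subseteq\Sigma^q$ of accepted views. A *proof* fills the tables with symbols. Its *view* at $r$ is the tuple of symbols in these $q$ positions.

**Lemma 4.3 (Exhausting verifier).** *Let $q=3D+4$. From the system in Theorem 3.4 one can construct in polynomial time a verifier with $q$ tables and $|A_r|=|\mathbb F|^q$ for all $r$, such that the following hold.*

1. *If the formula is satisfiable, there are proofs $\Pi_\kappa$, indexed by keys $\kappa\in\mathbb F^q$, such that for every $r$ the map sending $\kappa$ to the view of $\Pi_\kappa$ at $r$ is a bijection onto $A_r$.*
2. *Otherwise every proof is accepted on at most a fraction $\delta=O(|\mathbb F|^{-1/2})$ of the questions.*

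*Proof.* Call a polynomial of degree at most one in $\mathbb F[X]$ a line. Let $\Sigma$ be the set of lines, with field elements viewed as constants. Let $\widetilde Q_e(y,s)$ be the quadratic form with $\widetilde Q_e(y,1)=Q_e(y)$.

A question is a triple $(e,\tau,\rho)$, where $e$ is an equation and $\tau,\rho\in\mathbb F$. The verifier reads the field elements

$$y_0=\mathsf Y_0(\tau),\qquad y_j=\mathsf Y_j(i_j,\tau)\ \ (1\le j\le D),\qquad m_j=\mathsf M_j(\tau)\ \ (0\le j\le D),$$

and the lines

$$L_0=\mathsf L_0(\rho),\qquad L_j=\mathsf L_j(i_j,\rho)\ \ (1\le j\le D),\qquad P=\mathsf P(e).$$

It accepts when the symbols have these types and

$$L_j(\tau)=\rho y_j+m_j\ \ (0\le j\le D),\qquad P(\tau)=\widetilde Q_e(y_1,\dots,y_D,\tau)+y_0. \tag{4.1}$$

The accepted views are freely parametrized by $(y_1,\dots,y_D,P,L_0,\dots,L_D)$. So there are $|\mathbb F|^q$ of them.

(1) Let $z$ solve the system. A key consists of $k_1,\dots,k_D\in\mathbb F$ and lines $f_0,g_0,\dots,g_D$. Put $f_{j,i}=k_j+z_iX$ and define

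$$\mathsf Y_0(\tau)=f_0(\tau),\qquad \mathsf Y_j(i,\tau)=f_{j,i}(\tau),\qquad \mathsf M_j(\tau)=g_j(\tau),$$
$$\mathsf L_0(\rho)=\rho f_0+g_0,\qquad \mathsf L_j(i,\rho)=\rho f_{j,i}+g_j,\qquad \mathsf P(e)=\widetilde Q_e(f_{1,i_1},\dots,f_{D,i_D},X)+f_0.$$

The coefficient of $X^2$ in $\mathsf P(e)$ is $Q_e(z_{i_1},\dots,z_{i_D})=0$, so $\mathsf P(e)$ is a line. The checks (4.1) hold.

The view at any fixed question determines the key. The values $y_1,\dots,y_D$ give the $k_j$, then $P$ gives $f_0$, and then the $L_j$ give the $g_j$. Since keys and accepted views are equal in number, the map is a bijection.

(2) Let a proof be accepted with probability $\delta'$. By the Cauchy–Schwarz inequality there are $\rho\ne\rho'$ such that, for at least a fraction $\delta'^2-1/|\mathbb F|$ of the pairs $(e,\tau)$, both $(e,\tau,\rho)$ and $(e,\tau,\rho')$ are accepted. Define the lines

$$f_{j,i}=\frac{\mathsf L_j(i,\rho)-\mathsf L_j(i,\rho')}{\rho-\rho'},\qquad f_0=\frac{\mathsf L_0(\rho)-\mathsf L_0(\rho')}{\rho-\rho'},$$

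and let $z_{j,i}$ be the slope of $f_{j,i}$. For each doubly accepted pair, (4.1) gives $y_0=f_0(\tau)$ and $y_j=f_{j,i_j}(\tau)$. Hence $\tau$ is a root of

$$\widetilde Q_e(f_{1,i_1},\dots,f_{D,i_D},X)+f_0-\mathsf P(e).$$

This polynomial has degree at most two, and its coefficient of $X^2$ is $Q_e(z_{1,i_1},\dots,z_{D,i_D})$. That coefficient must therefore vanish for at least a fraction $\delta'^2-3/|\mathbb F|$ of the equations.

For each variable $i$, choose $j\in[D]$ independently at random and set $z_i=z_{j,i}$. Each of these equations is then satisfied with probability at least $D^{-D}$. Theorem 3.4 gives $\delta'^2\le(3+2D^D)/|\mathbb F|$. ∎

### 4.3. Resolvable projection systems

A *projection system* consists of a simple bipartite graph on $U\cup W$, label sets $[K]$ and $B$, and a map $\pi_{uw}:[K]\to B$ for each edge. We require that no vertex is isolated and that all vertices of $U$ have the same degree. Expectations over $u$ and $w$ refer to a uniformly random edge. Thus $u$ is uniform on $U$, and given $w$ it is uniform on the neighbors of $w$.

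The system is *resolvable* if there are labelings $\ell_1,\dots,\ell_K$ such that

- $\pi_{uw}(\ell_\kappa(u))=\ell_\kappa(w)$ for every $\kappa$ and every edge, and
- $\kappa\mapsto\ell_\kappa(u)$ is a bijection of $[K]$ for every $u\in U$.

We view $x\in\mathbb R^{U\times[K]}$ as a family of blocks $x_u\in\mathbb R^K$. Define the mass of $b\in B$ at $w$ by

$$\mu_w(b)=\mathbb E_{u\mid w}\sum_{a:\ \pi_{uw}(a)=b}x_u(a)^2 .$$

From now on let $L=\ln^2N$. Call $b$ *heavy* at $w$ if $\mu_w(b)>1/L$, and *light* otherwise. Let $V_w$ be the total mass of the light labels at $w$.

**Lemma 4.4 (Resolvable or light).** *There is a polynomial-time reduction from 3SAT to projection systems with $|U|$ a power of two, such that the following hold.*

1. *If the formula is satisfiable, the system is resolvable.*
2. *Otherwise every $x$ with $\mathbb E\|x_u\|^2\le1$ and $\max_u\|x_u\|^2\le L$ satisfies*
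$$\mathbb E_w\sum_{b\text{ heavy}}\mu_w(b)\le2\eta,\qquad\text{and hence}\qquad\mathbb E\,V_w\ge\mathbb E\|x_u\|^2-2\eta .$$

*Proof.* Choose a constant $\nu$ with $(1-1/q)^\nu\le\eta$. Let $U$ list each element of $R^\nu$ once or twice, so that $|U|$ is a power of two. The labels of $u=(r_1,\dots,r_\nu)$ are the tuples $a\in\prod_iA_{r_i}$. We number them by $[K]$, where $K=|\mathbb F|^{q\nu}$.

For each $\zeta\in[q]^\nu$, join $u$ to the vertex $w$ that records $\zeta$ and, for each $i$, the position that $r_i$ reads in table $\zeta_i$. Put $B=\Sigma^\nu$ and $\pi_{uw}(a)=(a_{1,\zeta_1},\dots,a_{\nu,\zeta_\nu})$.

In the satisfiable case, take one labeling for each tuple of keys, using $\Pi_{\kappa_i}$ in coordinate $i$. Lemma 4.3(1) shows that the system is resolvable.

Now let the formula be unsatisfiable. Since $\sum_b\mu_w(b)\le L$, each $w$ has at most $L^2$ heavy labels. Call $u$ *bad* if some label $a$ projects to a heavy label at more than an $\eta$ fraction of the neighbors of $u$. Let $\xi$ be the fraction of bad vertices. Then the expected heavy mass is at most $\eta+L\xi$.

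For a bad $u$ and its label $a$, more than $(q-1)^\nu$ vectors $\zeta$ give heavy projections. In some coordinate $i$ these vectors must take all $q$ values. Choose among them $\zeta^1,\dots,\zeta^q$ with $\zeta^j_i=j$. There are only $O(1)$ possible patterns $(i,\zeta^1,\dots,\zeta^q)$. By averaging, we can fix a pattern and all coordinates of $u$ other than $r_i$ so that, for a fraction $\Omega(\xi)$ of the questions $r_i$, the vertex $u$ is bad with this pattern.

We build a random proof. A position in table $j$, together with $\zeta^j$ and the fixed coordinates, specifies a vertex $w$. Choose a heavy label at $w$ uniformly at random, and write its $i$th component in that position. Write anything if there is no such label. Make the choices independently.

For each of the questions $r_i$ above, the resulting view equals $a_i\in A_{r_i}$ with probability at least $L^{-2q}$. Lemma 4.3(2) gives $\xi=O(L^{2q}\delta)$. Since $\delta=(\ln N)^{-\omega(1)}$, we have $L\xi\le\eta$ for large $N$. ∎

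### 4.4. Tests and the orthonormal basis

Take the system of Lemma 4.4, and put $d=K|U|$ and $\lambda=|U|^{-1/2}$. We need two lists of polynomial size.

- The list $\mathcal S\subseteq\{\pm1\}^K$ consists of the rows of a Hadamard matrix of order in $[K,2K)$, cut down to $K$ columns, together with their negatives. A random $\sigma\in\mathcal S$ is symmetric and has identity covariance.
- For a number $J$ of *buckets*, $\mathcal H$ is a Carter–Wegman family [5] of at most $4|B|^2$ maps $h:B\to[J]$. Two distinct labels collide with probability at most $1/J$.

Fix $w\in W$ and $h\in\mathcal H$. For each $c\in[J]$, choose a neighbor $u_c$ of $w$ and a vector $\sigma_c\in\mathcal S$. The resulting *test* is the linear form

$$Z(x)=\sum_{c=1}^JZ_c(x),\qquad Z_c(x)=\sum_{a:\ h(\pi_{u_cw}(a))=c}\sigma_c(a)\,x_{u_c}(a).$$

Its coefficients lie in $\{0,\pm1\}$. If all pairs $(u_c,\sigma_c)$ equal $(u,\sigma)$, we get the *block test* $\sigma\cdot x_u$. The rows of $M$ will be tests and will include all block tests, so $M$ will have rank $d$.

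**Lemma 4.5 (Orthonormal basis).** *If the system is resolvable, $\mathbb R^d$ has an orthonormal basis on which every test takes only the values $\pm\lambda$.*

*Proof.* For $\kappa\in[K]$ and a row $s$ of a Hadamard matrix of order $|U|$, define

$$g^{\kappa,s}_u(a)=\lambda\,s_u\,\mathbf 1[a=\ell_\kappa(u)].$$

These $d$ vectors have unit length. Vectors with different $\kappa$ have disjoint supports. Vectors with the same $\kappa$ and different $s$ are orthogonal.

The term $Z_c(g^{\kappa,s})$ is nonzero exactly when $c=h(\pi_{u_cw}(\ell_\kappa(u_c)))=h(\ell_\kappa(w))$. This happens for exactly one $c$, and that term is $\pm\lambda$. ∎

After changing the sign of one basis vector if necessary, this proves part (1) of Theorem 4.1.

It remains to choose the rows and prove part (2). From now on the formula is unsatisfiable, and we scale $x$ so that $\|x\|=1/\lambda$, that is, $\mathbb E\|x_u\|^2=1$.

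We will use two facts. First, fix $w$ and $h$, and draw the pairs $(u_c,\sigma_c)$ independently and uniformly. Then the $Z_c(x)$ are independent and symmetric, and

$$\mathbb E Z_c(x)^2=\sum_{b:\ h(b)=c}\mu_w(b). \tag{4.2}$$

Second, give the labels in $B$ weights in $[0,1/L]$ with total $V$, and let $v_c$ be the weight of $h^{-1}(c)$. Expanding the squares gives

$$\mathbb E_h\sum_cv_c^2\le V^2/J+V/L. \tag{4.3}$$

### 4.5. The maximum norm

Put

$$k=\lceil\eta^{-3}\rceil,\qquad t^2=C_0\ln N,\qquad m=\lceil\eta^2t^2\rceil,\qquad J=mk.$$

Let $\Omega_w$ be the set of $k$-tuples of pairs $(u,\sigma)$, with $u$ adjacent to $w$ and $\sigma\in\mathcal S$. Choose the constant $C_0$ so that $2|\Omega_w|$ and $|W||\mathcal H||U||\mathcal S|$ are at most $e^{\eta t^2}$. For large $N$, Lemma 3.3 applies to each $\Omega_w$, and $t^2/\eta\le J\le L$.

Split the buckets into $m$ groups of size $k$. An element of $\Omega_w^m$ then specifies the pairs $(u_c,\sigma_c)$ for all buckets. The rows of $M$ are the block tests, together with the tests obtained by choosing

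- a vertex $w$ and a map $h\in\mathcal H$,
- an element of the set $H\subseteq\Omega_w^m$ from Lemma 3.3, and
- for each of the $m$ groups, a sign that multiplies all $\sigma_c$ in that group.

There are at most $e^{(1/2+8\eta)t^2}=N^{O(1)}$ rows. By repeating rows if necessary, we may assume

$$e^{t^2/2}\le n\le e^{(1/2+8\eta)t^2}.$$

In particular, $d\le|U||\mathcal S|\le n^{2\eta}$.

We claim that $\|Mx\|_\infty\ge(1-7\eta)t$. If some $\|x_u\|^2>L$, then a block test has absolute value at least $\sqrt L\ge t$.

Otherwise Lemma 4.4 gives a vertex $w$ with $V_w\ge1-2\eta$. Give heavy labels weight zero, and scale the light masses down to total exactly $1-2\eta$. By (4.3), some $h$ produces bucket weights with

$$\sum_cv_c^2\le2/J\le2\eta/t^2.$$

By (4.2), $\mathbb EZ_c^2\ge v_c$.

Let $Y_j:\Omega_w\to[0,\infty)$ be the absolute value of the sum of the $Z_c(x)$ over group $j$. Symmetry gives $\mathbb Ee^{sZ_c}\ge1+s^2v_c/2$. For $0\le s\le2t$, independence and the inequality $\ln(1+y)\ge y-y^2/2$ give

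$$\sum_j\ln\mathbb Ee^{sY_j}\ \ge\ \sum_c\ln\Big(1+\frac{s^2v_c}2\Big)\ \ge\ (1-2\eta)\frac{s^2}2-\frac{s^4}8\cdot\frac{2\eta}{t^2}\ \ge\ (1-4\eta)\frac{s^2}2 .$$

Lemma 3.3 supplies an element of $H$ with $\sum_jY_j\ge(1-7\eta)t$. A suitable choice of the group signs makes this sum the value of a row at $x$, which proves the claim.

Finally, $t\ge\sqrt{2\ln n/(1+16\eta)}$. Taking $\eta$ small proves Theorem 4.1 for $p=\infty$.

### 4.6. Finite exponents

Let $J=\lceil2/(\eta\beta)\rceil$, with $\beta$ from Lemma 3.2. This is a constant. Draw a test $Z$ by choosing $w$, then $h$, and then the pairs $(u_c,\sigma_c)$ at random.

There are polynomially many outcomes, each of probability at least $N^{-O(1)}$. Choose a polynomially bounded $S$ such that $S\cdot\Pr[\text{outcome}]\ge1/\eta$ for every outcome. Use each outcome as a row $\lceil S\cdot\Pr[\text{outcome}]\rceil$ times. Then $n^{-1}\|Mx\|_p^p$ and $\mathbb E|Z(x)|^p$ agree within a factor $1+\eta$. Enlarging $S$ ensures $d\le n^\varepsilon$.

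Write $x=x'+x''$, where $x''$ consists of the blocks with $\|x_u\|^2>L$. Define the masses, the heavy labels and $V_w$ using $x'$. Let $v_c$ be the light mass in bucket $c$. If $V_w\ge\eta$, then for large $N$ the right side of (4.3) is at most $2V_w^2/J$. Markov's inequality gives

$$\Pr_h\Big[\sum_cv_c^2\le\beta V_w^2\Big]\ge1-\eta\qquad\text{whenever }V_w\ge\eta. \tag{4.4}$$

**The case $p>2$.** Suppose first that $\mathbb E\|x''_u\|^2>\eta$. Fix $w$ and $h$. By Jensen's inequality, $\mathbb E|Z|^p\ge\mathbb E|Z_c|^p$ for each $c$. When all pairs $(u_c,\sigma_c)$ coincide, the terms $Z_c$ add up to a block test. Therefore

$$\mathbb E|Z|^p\ \ge\ \frac1J\sum_c\mathbb E|Z_c|^p\ \ge\ J^{-p}\,\mathbb E_{u\mid w}\mathbb E_\sigma|\sigma\cdot x_u|^p\ \ge\ J^{-p}\,\mathbb E_{u\mid w}\|x_u\|^p .$$

Averaging over $w$ gives $\mathbb E|Z|^p\ge J^{-p}\eta L^{p/2-1}$, which exceeds $\gamma_p^p$ for large $N$.

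Otherwise Lemma 4.4 gives $\mathbb E\,V_w\mathbf 1[V_w\ge\eta]\ge1-4\eta$. The $v_c$ are lower bounds for the variances of the $Z_c(x)$. By (4.4), Lemma 3.2 and Jensen's inequality,

$$\mathbb E|Z|^p\ \ge\ (1-\eta)^2\gamma_p^p\,\mathbb E\,V_w^{p/2}\mathbf 1[V_w\ge\eta]\ \ge\ (1-\eta)^2(1-4\eta)^{p/2}\gamma_p^p.$$

**The case $p<2$.** Split $Z(x)=Z(x'')+Z^{\rm heavy}+Z^{\rm light}$. The last two terms collect the coordinates of $x'$ whose projections at $w$ are heavy and light, respectively.

Each $Z_c(x'')$ has $p$th absolute moment at most $\mathbb E\|x''_u\|^p\le L^{p/2-1}$. So the $L_p$ norm of $Z(x'')$ is at most $JL^{1/2-1/p}=o(1)$.

By the computation in (4.2), the second moment of $Z^{\rm heavy}$ is the expected heavy mass. Lemma 4.4 bounds it by $2\eta$.

Given $w$ and $h$, the variable $Z^{\rm light}$ is a sum of independent symmetric terms with variances $v_c$. Its $p$th absolute moment is always at most $V_w^{p/2}$. Using (4.4), Lemma 3.2 and $\mathbb EV_w^{p/2}\le1$, we get

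$$\mathbb E|Z^{\rm light}|^p\le(1+\eta)\gamma_p^p+\eta+\eta^{p/2}.$$

The triangle inequality in $L_p$ combines the three bounds.

In both cases a small enough $\eta$ gives part (2). This completes the proof of Theorem 4.1. ∎

## 5. Data Normalization

Normalizing a cloud in the maximum norm over $\mathfrak{SL}(d)$ amounts to finding its smallest enclosing parallelotope centered at the origin. The threshold is the same if translations are also allowed.

**Corollary 5.1 (Enclosing parallelotopes).** *Fix $0<\varepsilon<1$, and let $n$ rational points affinely span $\mathbb R^d$, with $d$ part of the input.*

1. *A randomized polynomial-time algorithm finds an enclosing parallelotope whose volume is at most $((2+\varepsilon)\ln n)^{d/2}$ times the minimum.*
2. *It is NP-hard to approximate the minimum volume within $((2-\varepsilon)\ln n)^{d/2}$. The same hardness holds for enclosing rectangular boxes and for enclosing cubes.*

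*Proof.* Let $\varepsilon'>0$ be small in terms of $\varepsilon$.

(1) Write the minimum volume as $(2r)^d$. Some enclosing ellipsoid then has the volume of a ball of radius $r\sqrt d$. Compute a nearly minimal enclosing ellipsoid [16]. Map it, preserving volume, to a ball about the origin of radius at most $(1+\varepsilon')r\sqrt d$. Take the bounding box of the points in a uniformly random orthonormal frame.

By Lemma 3.1, each side has expected length at most $2(1+\varepsilon')r\sqrt{2\ln n}$. The $d$th root of the volume is at most the mean side length. By Markov's inequality, the best of a constant number of trials succeeds with probability at least $1/2$.

(2) Apply Theorem 4.1 with $p=\infty$ and $\varepsilon'$. Take the rows of $M$ and their negatives as the points. In the satisfiable case they lie in a cube of volume $(2\lambda)^d$. Otherwise an enclosing parallelotope with unit facet normals $g_1,\dots,g_d$ has volume at least

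$$\frac{\prod_j2\|Mg_j\|_\infty}{|\det(g_1,\dots,g_d)|}\ \ge\ \big(2(1-\varepsilon')\Gamma_\infty\lambda\big)^d .$$

Doubling the number of points changes its logarithm only by a factor $1+o(1)$. ∎

**Remark 5.2.** These are worst-case statements in growing dimension. They do not concern fixed $d$, as in the experiments of [28], or data drawn from a particular distribution.

## 6. Algorithms

### 6.1. An ellipsoid and a random rotation

The matching upper bounds follow from standard convex relaxation and random rounding. Let $\|X\|_{p,2}$ be the $\ell_p$ norm of the vector of Euclidean row lengths of $X$.

**Algorithm 6.1.**

- *Step 1.* If $\mathfrak G=\mathfrak{SL}(d)$, find $T\in\mathfrak G$ that nearly minimizes $\|MT\|_{p,2}$. If $\mathfrak G=\mathfrak{SO}(d)$, take $T=I$.
- *Step 2.* Draw $Q\in\mathfrak{SO}(d)$ from Haar measure and set $G=TQ$.
- *Step 3.* If $p=\infty$ and $\mathfrak G=\mathfrak{SL}(d)$, rescale the columns $g_j$ of $G$, keeping $\det G=1$, so that all $\|Mg_j\|_\infty$ are equal.

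*Proof of Theorem 4.2(2).* Let $p>2$, and let $a_i^\top$ be the rows of $M$. In terms of $P=TT^\top$, Step 1 minimizes the $\ell_{p/2}$ norm of $(a_i^\top Pa_i)_i$ subject to $P\succ0$ and $\ln\det P\ge0$. This convex program can be solved to any fixed relative accuracy in polynomial time [16]. We absorb its error into $\varepsilon$.

Put $E=d^{1/p-1/2}\|MT\|_{p,2}$. Every $y\in\mathbb R^d$ satisfies $\|y\|_p\ge d^{1/p-1/2}\|y\|$, so the optimum is at least $E$. Lemma 3.1 gives

$$\mathbb E\|MTQ\|_p^p\le\gamma_p^pE^p\quad(p<\infty),\qquad \mathbb E\|MTQ\|_\infty\le\sqrt{2\ln2nd}\;E\quad(p=\infty).$$

For $p=\infty$, each single column of $MTQ$ has expected maximum norm at most $\sqrt{2\ln2n}\,E$. Step 3 replaces these norms by their geometric mean, which is at most their arithmetic mean.

In every minimization row of Table 4.1, the optimum therefore lies in $[E,\alpha E]$, and the expected cost of the output is at most $\alpha E$. Markov's inequality and repetition finish the argument.

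For maximization with $p<2$, every rotation satisfies $\|MG\|_p\le E$, while $\mathbb E\|MQ\|_p^p\ge\gamma_p^pE^p$ by Lemma 3.1. So the optimum lies in $[\gamma_pE,E]$. Apply Markov's inequality to $E^p-\|MQ\|_p^p$ and repeat. ∎

### 6.2. Sparsifying costs

In [28], matrix decompositions are induced by minimizing $\ell_p$ norms with $1\le p<2$. For these costs a random rotation can lose a factor of order $d^{1/p-1/2}$, as $M=I$ shows. Here the exponent can be improved.

**Theorem 6.2 (Sparsifying costs).** *Fix $1\le p<2$. A deterministic polynomial-time algorithm finds $G\in\mathfrak{SL}(d)$ with $\|MG\|_p$ within a factor $O(d^{(2-p)/4}\sqrt{\ln d})$ of the minimum.*

*Proof.* The approximation ratio is unchanged by an invertible change of coordinates. By Lewis's theorem [21], we may assume that the nonzero rows of $M$ are $w_i^{1/p}u_i^\top$, where $w_i>0$, $\|u_i\|=1$ and $\sum_iw_iu_iu_i^\top=I$. The iteration of [7] computes such a representation with $1/2\le\|u_i\|\le2$. This error, and solving the convex programs below within a factor two, affect only the implied constant. We therefore argue with exact quantities.

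Let $C=\{x:\|Mx\|_p\le1\}$ and $\rho=d^{1/2-1/p}$. Since $\sum_iw_i=d$ and $|u_i\cdot x|\le\|x\|$, we have

$$\|x\|\le\|Mx\|_p\le\|x\|/\rho .$$

Let $X$ maximize $|\det X|$ among matrices with columns in $C$, and put $\Delta=|\det X|^{1/d}$. By the inequality of arithmetic and geometric means, the minimum in (1.1) is $d^{1/p}/\Delta$. It suffices to find columns in $C$ whose determinant is nearly as large.

Choose $x_1,\dots,x_d$ in order. Let $P_j$ be the orthogonal projection onto the orthogonal complement of $x_1,\dots,x_{j-1}$. The candidates for $x_j$ are one vector of length $\rho$ in the range of $P_j$ and, for each $i$, a maximizer of $u_i\cdot P_jx$ over $C$. Take the candidate with the longest projection, and put

$$\alpha_j=\|P_jx_j\|\ge\rho,\qquad\delta_j=\max_{x\in C}\|P_jx\| .$$

Let $x\in C$ and $y=P_jx$. Then $|u_i\cdot y|\le\alpha_j$ for all $i$. With $1/p+1/p'=1$, Hölder's inequality gives

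$$\|y\|^2=\sum_iw_i(u_i\cdot x)(u_i\cdot y)\le\alpha_j^{1-2/p'}\|y\|^{2/p'} .$$

Hence

$$\delta_j\le\alpha_j^{1-p/2}\le\alpha_j\rho^{-p/2}=\alpha_j\,d^{(2-p)/4}. \tag{6.1}$$

Let $s_1\ge\dots\ge s_d$ be the singular values of $X$. Then $s_1\le\sqrt d$ and

$$d\,\delta_j^2\ge\|P_jX\|_2^2\ge\sum_{i\ge j}s_i^2.$$

Put $k=\lceil d/(1+\ln d)\rceil$. For $j\le d-k$ we get $\delta_j\ge\sqrt{k/d}\,s_{j+k}$. For the other $j$ we use $\delta_j\ge\rho\ge d^{-1/2}$. Thus

$$\prod_j\delta_j\ge(k/d)^{d/2}d^{-k}\Delta^d\ge\Big(\frac{\Delta}{e^2\sqrt{1+\ln d}}\Big)^d .$$

Since $|\det(x_1,\dots,x_d)|=\prod_j\alpha_j$, (6.1) gives the required determinant. Rescale the matrix, and change one sign if necessary, to obtain $G$. ∎

## 7. Related work

**Enclosing and inscribed bodies.** Smallest boxes and parallelotopes have been studied in low dimension [2] and through volume ratios [20]. We know of no earlier sharp approximation threshold for them in growing dimension. The largest simplex in the convex hull of given points behaves differently. It is hard to approximate within $c^d$ for some $c>1$ [9], but it can be approximated within $e^{d/2+o(d)}$ [25]. Corollary 5.1 excludes every factor $C^d$ for enclosing parallelotopes, unless P = NP.

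**Single directions.** The closest earlier results optimize over one vector.

- For the width of a point set, [27] gives an $O(\sqrt{\log n})$-approximation, and hardness within a small power of $\log n$ under a quasi-polynomial assumption. The logarithmic loss in this kind of rounding goes back to [24].
- For the related Boolean quadratic program, Minzer and Zheng [23] prove hardness within $(\log n)^{1-o(1)}$ under quasi-polynomial reductions.
- For $\min_{\|x\|=1}\|Mx\|_p$ with $2<p<\infty$, the threshold $\gamma_p$ is known. The algorithm and unique-games hardness are in [8], and NP-hardness is in [17].
- For the maximum over one vector with $p<2$, see [4, 3].

The Gaussian constants are thus familiar from these works. What they do not provide is an orthonormal basis of solutions, which a lower bound for (1.1) requires. The case $p=1$ of the last row of Table 4.1 is the rotation objective of iterative quantization [15].

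**Borrowed techniques.** Randomizing proofs so that they cover all accepted views is the idea of Feige and Kilian [13], who used it for the chromatic number. The checks in Lemma 4.3 adapt line-point zero knowledge [11] and the masked random linear combinations of Ligero [1]. The product in Lemma 4.4 and the buckets in Section 4.4 are modeled on the multi-prover systems and partition systems of Feige [12]. Lemma 3.3 uses two-point sampling [6], in the spirit of hitting sets for combinatorial rectangles [22]. Theorem 6.2 combines the linear programs used to find sparse vectors in [26] with the greedy determinant algorithm of [19], whose logarithmic analysis for simplices is in [9].

## 8. Conclusion

For $p>2$ and unbounded dimension, we have determined the approximability of point cloud normalization by GOO over the special linear and rotation groups. An ellipsoid followed by a random rotation, with a final rescaling when $p=\infty$ and the group allows it, gives the best guarantee available to an efficient algorithm unless NP ⊆ BPP. The hardness persists when the cloud is a rotated set of vertices of a cube.

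For minimization with $1\le p<2$ we have proved only an upper bound. Whether the exponent $(2-p)/4$ is optimal remains open.
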